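# Cauchy tails of the space–time penalized likelihood density estimator, and the limit of its consistency on localized clusters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Space–time density estimation; Differential regularization; Kullback–Leibler loss; Logarithmic integral

## Abstract

We study the space–time penalized likelihood estimator of Begu et al. (2024) when the events cluster around an interior point of the observation window. We consider the undiscretized estimator over a smooth or polygonal planar region, with a fixed ratio between the two smoothing parameters. We prove a deterministic two-sided bound. At distance $r$ from the cluster, beyond an explicit radius, the estimate with smoothing parameter $\lambda\le1$ is of exact order $\lambda r^{-4}$, with constants independent of the data. The estimator therefore has the tails of a trivariate Cauchy density, whatever the tails of the truth. This determines how far its consistency extends beyond densities bounded away from zero. Take a cluster of width $\varepsilon$ and regular shape $\varphi$ with finite mean. Consistency in symmetrized Kullback–Leibler distance can be made uniform in $\varepsilon$, with $\lambda$ allowed to depend on $\varepsilon$, if and only if $\int|\log\varphi(z)|(1+|z|)^{-4}dz<\infty$. In particular, for Gaussian clusters and any fixed sample size, the loss diverges as $\varepsilon\to0$, even with the best $\lambda$ for the sample at hand.

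## 1. Introduction

Many space–time point patterns occupy a small part of the window in which they are recorded. An outbreak may affect one neighborhood for a week, within a county monitored for years. A density estimate for such data must also assign a value to the large empty part of the window, and that value is read as the risk of an event where none was seen.

Begu et al. (2024) introduced STDE-PDE, which penalizes the spatial Laplacian and the second time derivative of the log-density. It builds on Silverman (1982) and on the spatial estimators of Ferraccioli et al. (2021) and Arnone et al. (2022). Their Theorem 2 asserts consistency in symmetrized Kullback–Leibler distance for a fixed log-density that is bounded above and below. The underlying theory (Silverman, 1982; Cox and O'Sullivan, 1990; Gu and Qiu, 1993) expands the likelihood around the truth. It gives no information in regions where the true density is negligible.

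Tails are better understood for other estimators. Klonias (1982) studied the Good–Gaskins estimator on the whole line. Eggermont and LaRiccia (1999) compared it pointwise with an exponential kernel estimator, which is the closest precedent we know for our first theorem. Hall (1987) showed that the Kullback–Leibler loss of a kernel estimator depends on the tails of both the kernel and the density, which is the closest precedent for our second. Boquet-Pujadas et al. (2025) observe that a different second-order penalty on the log-density encourages log-linear tails. Recent work on complicated domains (Bertin and Klutchnikoff, 2026; Nakagawa et al., 2026) concerns other estimators. We know of no earlier determination of the tails of a multivariate estimator with a quadratic penalty on the log-density.

In this work, we show that STDE-PDE imposes a tail of its own. Far enough from an interior cluster, and up to the boundary of the window, the estimate lies between two fixed multiples of $\lambda r^{-4}$ (Theorem 1). We then ask whether consistency can hold uniformly as a cluster narrows, so that the bounds on the log-density are lost. For regular shapes, the answer is yes exactly when a logarithmic integral of Krein type (see Koosis, 1988) converges (Theorem 2). Tails like $e^{-|z|^a}$ are admissible for $0<a<1$. For $a\ge1$, no common rescaling of the two smoothing parameters gives uniform consistency.

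Theorem 1 resembles Sommerfeld's law in Thomas–Fermi theory, where the far field of a neutral atom does not depend on the nuclear charge (Lieb and Simon, 1977; Brezis and Lieb, 1979). Those results rest on the maximum principle, which is not available for our anisotropic fourth-order equation. We use instead the fact that its fundamental solution is minus a norm. This gives a sign to a dilation identity in the style of Pohozaev (1965), and reduces the problem to a differential system for one scalar and one vector.

Section 2 recalls the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 discusses open questions. The proofs are in the appendices.

## 2. Space–time density estimation

Let $\mathcal D\subset\mathbb R^2$ be a bounded connected open set, possibly non-convex, that has a $C^2$ boundary or is a Lipschitz polygon. Put $\Omega=\mathcal D\times(0,T)$ and write $x=(\mathbf p,t)$. Fix $\kappa>0$ and take smoothing parameters $\lambda_{\mathcal D}=\lambda$ and $\lambda_T=\kappa\lambda$. The consistency theorem of Begu et al. is stated for $\kappa=1$. With $\Delta$ the spatial Laplacian, set

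$$b(u,v)=\int_\Omega(\Delta u\,\Delta v+\kappa\,u_{tt}v_{tt})\,dx .$$

Let $V$ consist of the functions in $H^2(\Omega)$ with homogeneous Neumann conditions in space and time. This is the space (4) of Begu et al. It embeds in $C(\bar\Omega)$ and contains the constants and $C_c^2(\Omega)$. Modulo constants, $b(u,u)^{1/2}$ is equivalent on $V$ to the $H^2$ norm. This follows by compactness from the estimate $\|u\|_{H^2(\mathcal D)}\le C(\|\Delta u\|_{L^2}+\|u\|_{L^2})$ for $H^2$ functions with Neumann conditions (Grisvard, 1985, Chapters 2–4).

Let $P$ be the empirical measure of $x_1,\dots,x_n\in\bar\Omega$. The estimator is $\hat f_\lambda=e^{\hat g}$, where $\hat g$ is the unique minimizer over $V$ of

$$-\int g\,dP+\int_\Omega e^g\,dx+\lambda\,b(g,g) \tag{1}$$

(Begu et al., 2024, Theorem 1). It is a probability density, and it satisfies

$$2\lambda\,b(\hat g,v)=\int v\,dP-\int_\Omega v\hat f_\lambda\,dx,\qquad v\in V. \tag{2}$$

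We write $\mathrm{KL}(f_1,f_2)=\int f_1\log(f_1/f_2)$ and $D_{sKL}(f_1,f_2)=\int(f_1-f_2)\log(f_1/f_2)$.

## 3. Theoretical properties

Fix an interior point $x_0\in\Omega$, and translate coordinates so that $x_0=0$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\Omega$, $x_0$ and $\kappa$.

### 3.1. Tails of the estimator

We measure the spread of the data by

$$s_1=\int|y|\,dP(y),\qquad s_2=\Big(\int|y|^2dP(y)\Big)^{1/2}.$$

The penalty determines a norm on $\mathbb R^3$,

$$\gamma(x)=\frac1{16\pi^2}\int_{S^2}\frac{|x\cdot\xi|}{q(\xi)}\,d\xi,\qquad q(\xi)=(\xi_1^2+\xi_2^2)^2+\kappa\xi_3^4 . \tag{3}$$

**Theorem 1.** *There is a constant $C$ such that the following hold for every $n$ and all $x_1,\dots,x_n\in\bar\Omega$.*

*(i) For all $\lambda>0$ and $r>0$,*

$$\int_{\Omega\cap\{|x|>r\}}\hat f_\lambda\,dx\le C\,\frac{\lambda+s_1}{r}.$$

*(ii) For $0<\lambda\le1$ and all $x\in\bar\Omega$,*

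$$\Big|\log\hat f_\lambda(x)-\log\frac{\lambda}{(\lambda+|x|)^4}\Big|\le C\Big(1+\frac{s_1}\lambda\Big).$$

*(iii) For $0<\lambda\le1$ and all $x\in\bar\Omega$ with $|x|\ge\lambda\exp\{C(1+s_2/\lambda)\}$,*

$$\frac1C\,\frac{\lambda}{|x|^4}\le\hat f_\lambda(x)\le C\,\frac\lambda{|x|^4}.$$

*(iv) For $0<\lambda\le1$,*

$$\Big|\int_\Omega\gamma\hat f_\lambda\,dx-8\lambda\log\frac1\lambda\Big|\le C(\lambda+s_1).$$

**Proof.** See Appendix B. □

When $s_1\le\lambda$, part (ii) says that the estimate is comparable to a Cauchy density of scale $\lambda$ throughout the window. By part (iii), a wider cluster can only postpone the onset of this tail. Part (iii) is informative when its radius is smaller than the window, which is the case for all sufficiently narrow clusters when $s_2/\lambda$ stays bounded.

**Remark 1.** Integrating (iii) over $\mathcal D$ shows that the estimated temporal density is of order $\lambda/t^2$ once $|t|$ exceeds the same radius. The estimate thus shows a power-law build-up before the cluster and a power-law decay after it, even if no event occurred at those times.

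**Remark 2.** A calculation, not used in the proofs, indicates the role of the dimension. For the isotropic Laplacian $\Delta_k$ in $k$ variables, the analogue of (2) away from the data is $2\lambda\Delta_k^2\log f+f=0$. The function $f=\alpha|x|^{-4}$ solves it exactly when $\alpha=16\lambda(k-2)(4-k)$. This number is positive only for $k=3$, the case of two spatial coordinates and time.

### 3.2. Uniform consistency for localized clusters

We describe a cluster by a shape $\varphi$ and a width $\varepsilon\in(0,1]$.

**Assumption A.** $\varphi$ is a bounded, positive, $C^2$ density on $\mathbb R^3$ with $\int|z|\varphi(z)\,dz<\infty$.

**Assumption B.** There are a nondecreasing function $\psi$ and a number $c_\varphi>0$ such that $c_\varphi\psi(|z|)\le1+|\log\varphi(z)|\le\psi(|z|)$ for all $z$.

Assumption B constrains only the order of magnitude of $\log\varphi$, so it allows anisotropy and several modes. Put $\Omega_\varepsilon=\Omega/\varepsilon$. The data are $n$ independent draws from

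$$f_\varepsilon(x)=\frac{\varphi(x/\varepsilon)}{\varepsilon^3\int_{\Omega_\varepsilon}\varphi},\qquad x\in\Omega .$$

Each $f_\varepsilon$ satisfies the smoothness and boundedness requirement (Assumption 1) of Begu et al., with bounds that deteriorate as $\varepsilon\to0$. Define

$$J(\varepsilon)=\int_{\Omega_\varepsilon}\frac{|\log\varphi(z)|}{(1+|z|)^4}\,dz,\qquad J_0=\lim_{\varepsilon\to0}J(\varepsilon)=\int_{\mathbb R^3}\frac{|\log\varphi(z)|}{(1+|z|)^4}\,dz .$$

**Theorem 2.** *Let Assumption A hold.*

*(i) Suppose $J_0=\infty$. Fix $n$ and $\eta>0$, and take $\lambda=\varepsilon\eta$. With probability tending to one as $\varepsilon\to0$,*

$$c\,\eta J(\varepsilon)\le \mathrm{KL}(\hat f_\lambda,f_\varepsilon)\le D_{sKL}(\hat f_\lambda,f_\varepsilon)\le C\,\eta J(\varepsilon).$$

*The constants do not depend on $n$, $\eta$ or $\varphi$.*

*(ii) Suppose $J_0=\infty$. For every fixed $n$,*

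$$\inf_{\lambda>0}D_{sKL}(\hat f_\lambda,f_\varepsilon)\to\infty\quad\text{in probability as }\varepsilon\to0 .$$

*(iii) Suppose $J_0<\infty$ and Assumption B holds. If $\eta_n\to0$ and $n\eta_n\to\infty$, then*

$$\sup_{0<\varepsilon\le1}\mathbb E\,D_{sKL}(\hat f_{\varepsilon\eta_n},f_\varepsilon)\to0\quad\text{as }n\to\infty .$$

*Hence, under Assumptions A and B, some choice of $\lambda$ makes the estimator consistent in $D_{sKL}$ uniformly over $\varepsilon\in(0,1]$ if and only if $J_0<\infty$. The choice may depend on $n$, $\varepsilon$ and the data.*

**Proof.** See Appendix C. □

**Remark 3.** The infimum in (ii) is taken after the sample is seen. It therefore covers cross-validation and every other rule for choosing $\lambda$. Parts (i) and (ii) concern uniformity, and do not contradict consistency at a fixed density. We use neither the rate stated by Begu et al. nor their Assumption 2 on the estimator itself.

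## 4. Examples

For $\varphi(z)\propto\exp\{-(1+|z|^2)^{a/2}\}$ with $a>0$, both assumptions hold, and Theorem 2 gives the following.

| Shape | Order of $J(\varepsilon)$ | Behavior of the loss |
|---|---|---|
| $0<a<1$ | $1$ | tends to zero uniformly in $\varepsilon$, for $\eta_n$ as in (iii) |
| $a=1$ | $\log(1/\varepsilon)$ | of order $\eta\log(1/\varepsilon)$, for fixed $n,\eta$ |
| $a>1$ | $\varepsilon^{1-a}$ | of order $\eta\,\varepsilon^{1-a}$, for fixed $n,\eta$ |

Student shapes with more than one degree of freedom behave as in the first row. Finite mixtures of nondegenerate trivariate Gaussians behave as in the last row, with $a=2$. The divergence occurs in $\mathrm{KL}(\hat f,f)$, the direction reported in the simulations of Begu et al.

The divergence is caused by the estimator. For a Gaussian shape, take a Gaussian kernel estimate with bandwidth proportional to $\varepsilon$, renormalized over $\Omega$. In the variable $z=x/\varepsilon$, both this estimate and the truth have Gaussian tails and logarithms of size $O(1+|z|^2)$. For fixed $n$, their symmetrized distance therefore stays bounded in probability as $\varepsilon\to0$.

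## 5. Discussion and future research directions

Far from a narrow cluster, the order of magnitude of STDE-PDE is set by the penalty alone. For regular shapes, uniform consistency holds exactly when $\log\varphi$ is integrable against the resulting tail.

Several questions remain open. We prove that $|x|^4\hat f_\lambda(x)/\lambda$ is bounded above and below, but not that it has a limiting angular profile. The radius in Theorem 1(iii) is exponential in $s_2/\lambda$ and may be far from optimal for particular shapes. Sharpening it would show how small $\varepsilon$ must be, relative to $n$, for the divergence to appear. We also do not treat several well-separated clusters, curved domains, a ratio $\lambda_T/\lambda_{\mathcal D}$ tending to zero or infinity, or the finite element approximation.

## Appendix A. The fundamental solution and the Green kernel

Let $\mathcal L=\Delta^2+\kappa\partial_t^4$. Formula (3) is the classical plane-wave representation of a fundamental solution (John, 1955). Indeed, for a unit vector $\xi$, the operators $\mathcal L$ and $q(\xi)\Delta_3^2$ agree on functions of $x\cdot\xi$. Since $\int_{S^2}|x\cdot\xi|\,d\xi=2\pi|x|$, we get

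$$\mathcal L\gamma=\Delta_3^2\,\frac{|x|}{8\pi}=-\delta_0 .$$

By ellipticity, $\gamma$ is smooth away from the origin. Its gradient is odd and homogeneous of degree zero, and $x\cdot\nabla\gamma(x)=\gamma(x)$.

As $1/q$ is bounded below on $S^2$, the function $\gamma-c|\cdot|$ is also a norm for small $c$. Its convexity gives, for $z\ne0$,

$$\gamma(x)-x\cdot\nabla\gamma(z)\ge c\Big(|x|-\frac{x\cdot z}{|z|}\Big)\ge0 . \tag{A.1}$$

In particular, $|x\cdot\nabla\gamma(z)|\le\gamma(x)$.

Define $K(x,y)=\gamma(x)+\gamma(y)-\gamma(x-y)$. The triangle inequality for the two norms gives

$$c(|x|+|y|-|x-y|)\le K(x,y)\le C\min(|x|,|y|). \tag{A.2}$$

For $x\neq0$ we also have

$$|K(x,y)-\gamma(y)-y\cdot\nabla\gamma(x)|\le C\min(|y|,|y|^2/|x|), \tag{A.3}$$

$$0\le x\cdot\nabla_xK(x,y)\le C\min(|y|,|y|^2/|x|)\qquad(y\ne x). \tag{A.4}$$

To check these, note that $x\cdot\nabla_xK=\gamma(x)-\gamma(x-y)-y\cdot\nabla\gamma(x-y)$. Both expressions are therefore first-order Taylor remainders of the convex function $\gamma$. Use the bound $|D^2\gamma(z)|\le C/|z|$ when $|y|\le|x|/2$, and the Lipschitz bound otherwise.

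For $y\in\bar\Omega$, let $G_y\in V$ satisfy $G_y(0)=0$ and $b(G_y,v)=v(y)-v(0)$ for all $v\in V$. The kernel $G(x,y)=G_y(x)=b(G_x,G_y)$ is symmetric, continuous and bounded. Fix $r_0\in(0,1]$ with $\{|x|\le5r_0\}\subset\Omega$.

**Lemma 1.** *Let $H=G-K$. For $x,y\in\bar\Omega$,*

$$|G(x,y)|\le C|x|,\qquad |\nabla_yH(x,0)|\le C,\qquad |H(x,y)-y\cdot\nabla_yH(x,0)|\le C|y|^2 .$$

*For $|x|\le4r_0$, the last two bounds also hold with $\nabla_xH$ in place of $H$.*

**Proof.** In $\Omega$, both $\mathcal L_xG$ and $\mathcal L_xK$ equal $\delta_y-\delta_0$. So $H$ is bounded, is annihilated by $\mathcal L$ in each variable, and vanishes when $x=0$ or $y=0$.

Interior elliptic estimates bound the derivatives of $H$ in one variable on $\{|\cdot|\le4r_0\}$, uniformly in the other variable. For $|x|\le4r_0$, the function $\nabla_xH(x,\cdot)$ is again a bounded solution that vanishes at the origin, so the same estimates apply to it. The claims follow from Taylor's formula near the origin, boundedness elsewhere, and (A.2). □

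## Appendix B. Proof of Theorem 1

Set

$$M=\frac1{2\lambda},\qquad u=\hat g+\log M,\qquad d\mu=e^u1_\Omega\,dx,\qquad \nu=MP-\mu .$$

Then $\mu$ has mass $M$ and $\nu$ has mass zero. Equation (2) becomes $b(u,v)=\int v\,d\nu$. Taking $v=G_x$ gives

$$u(x)-u(0)=\int G(x,y)\,d\nu(y)=\int K(x,y)\,d\nu(y)+h(x), \tag{B.1}$$

where $h(x)=\int H(x,y)\,d\nu(y)$. By Lemma 1, for every $\lambda>0$,

$$|u(x)-u(0)|\le C|x|/\lambda . \tag{B.2}$$

The influence of the boundary is measured by

$$N=1+\Big|\int y\,d\nu\Big|+\int|y|^2\,d(MP+\mu).$$

Indeed, Lemma 1 and $h(0)=0$ give

$$|\nabla h(x)|\le CN\quad(|x|\le4r_0),\qquad |h(x)|\le CN|x|\quad(x\in\bar\Omega). \tag{B.3}$$

All error terms will be expressed through

$$\beta(r)=M\int|y|\min(1,|y|/r)^{3/4}\,dP(y),\qquad W(r)=1+\beta(r)+Nr^{3/4}.$$

For every $\alpha>0$,

$$W(\alpha r)\le\max(\alpha,1/\alpha)^{3/4}\,W(r). \tag{B.4}$$

We first bound the mass of $\mu$ at each scale.

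**Lemma 2.** *For all $r>0$, $\ \int\min(|y|^2/r,\,r)\,d\mu(y)\le CW(r)$.*

**Proof.** Let $S_r=\{r<|x|\le2r\}$ and $a(r)=r\mu(S_r)$. For $r\ge r_0$ we have $a(r)\le N/r\le CW(r)$.

Let $r<r_0$, and put $S^*=S_{r/2}\cup S_r\cup S_{2r}$. Choose a smooth $\vartheta$ supported in $S^*$, with $0\le\vartheta\le1$, $\vartheta=1$ on $S_r$ and $|\nabla\vartheta|\le C/r$. By (B.1), $u$ is Lipschitz on $S^*$. Integration by parts gives

$$-\int\vartheta\;x\cdot\nabla u\,d\mu=\int\operatorname{div}(\vartheta x)\,d\mu\le C\mu(S^*).$$

Insert (B.1). Bound the contribution of $MP$ by (A.4), and that of $h$ by (B.3). This yields

$$\iint\vartheta(x)\;x\cdot\nabla_xK(x,y)\,d\mu(y)\,d\mu(x)\le CW(r)\,\mu(S^*).$$

The integrand is nonnegative, so we may restrict the integral to $S_r\times S_r$. The kernel $K$ is symmetric and homogeneous of degree one. By Euler's identity, the restricted integral equals $\frac12\iint_{S_r\times S_r}K\,d\mu\,d\mu$.

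If $x,y\in S_r$ form an angle of at most $\pi/3$, then $|x-y|\le\max(|x|,|y|)$, and (A.2) gives $K(x,y)\ge cr$. Divide $S_r$ into a fixed number of sectors of angular diameter at most $\pi/3$. The Cauchy–Schwarz inequality then bounds the restricted integral below by $cr\mu(S_r)^2$. Hence

$$a(r)^2\le CW(r)\,\{a(r/2)+a(r)+a(2r)\}.$$

The number $a^*=\sup_r a(r)/W(r)$ is finite, since $a\le M\operatorname{diam}\Omega$. By (B.4), $(a^*)^2\le C\max(1,a^*)$, so $a^*\le C$. Finally, the integral in the statement is at most $4\sum_{j\in\mathbb Z}2^{-|j|}a(2^jr)$, and this is at most $CW(r)$ by (B.4). □

Next we describe $u$ on each sphere by a scalar and a vector:

$$A(r)=u(0)+4\log r+M\!\int\gamma\,dP-\int_{|y|\le r}\gamma\,d\mu,\qquad B(r)=M\!\int y\,dP-\int_{|y|\le r}y\,d\mu .$$

**Lemma 3.** *For $x\in\bar\Omega$ with $r=|x|>0$,*

$$|u(x)+4\log r-A(r)-B(r)\cdot\nabla\gamma(x)|\le CW(r).$$

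*For $r_0\le r\le\operatorname{diam}\Omega$, we also have $|A(r)-A(r_0)|+|B(r)-B(r_0)|\le CN$.*

**Proof.** In (B.1), apply (A.3) to $MP$ and to the part of $\mu$ in $\{|y|\le r\}$. For the rest of $\mu$, use $0\le K\le Cr$. Lemma 2 and (B.3) bound the errors by $CW(r)$. The second claim follows from $\int_{|y|>r_0}|y|\,d\mu\le N/r_0$. □

The next lemma shows that $A$ and $B$ are driven into a fixed bounded set as $r$ grows.

**Lemma 4.** *Let $E\ge1$, and suppose that $W\le E$ on an interval $I\subset(0,r_0]$.*

*(a) If $I=(0,\rho]$, then $|B(\rho)|\le C(E+Ms_1)$.*

*(b) Suppose that $I=[r_1,r_2]$ and $|A(r_1)|+|B(r_1)|\le F$, where $F\ge E$. Then $|A|+|B|\le CF$ on $I$. Moreover, $|A(r)|+|B(r)|\le CE$ for all $r\in I$ with $r\ge r_1e^{CF}$.*

**Proof.** Let a dot denote differentiation in $\log r$. Put $w(\theta)=r^4e^{u(r\theta)}$ and $m=\int_{S^2}\gamma(\theta)w(\theta)\,d\theta$. In polar coordinates,

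$$\dot A=4-m,\qquad \dot B=-\int_{S^2}\theta\,w(\theta)\,d\theta .$$

By Lemma 3, $|\log w(\theta)-A-B\cdot\nabla\gamma(\theta)|\le C_1E$ on $I$. Since $\nabla\gamma$ is odd and $B\cdot\nabla\gamma\le\gamma(B)$,

$$c\,e^{A-C_1E}\le m\le C\,e^{A+\gamma(B)+C_1E}. \tag{B.5}$$

We claim that, for a suitable constant $C_2$,

$$\gamma(B)\ge C_2E\quad\Longrightarrow\quad\frac{d\,\gamma(B)}{d\log r}\le-\frac m2 . \tag{B.6}$$

Let $\omega=B/|B|$. The derivative in (B.6) equals $-\int\theta\cdot\nabla\gamma(\omega)\,w(\theta)\,d\theta$. By uniform continuity, $\theta\cdot\nabla\gamma(\omega)\ge\frac34\gamma(\theta)$ on a cap of fixed radius around $\omega$. Elsewhere, $\theta\cdot\nabla\gamma(\omega)\ge-\gamma(\theta)$.

Outside this cap, (A.1) gives $B\cdot\nabla\gamma(\theta)\le\gamma(B)-c_1|B|$. On a smaller cap of fixed radius, $B\cdot\nabla\gamma(\theta)\ge\gamma(B)-c_1|B|/2$. So the fraction of $m$ contributed by the exterior of the first cap is at most $C\exp(2C_1E-c_1|B|/2)$. This is at most $1/7$ when $C_2$ is large. Since $\frac34\cdot\frac67-\frac17=\frac12$, the claim follows.

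By (B.6), $\gamma(B)$ never exceeds the larger of $C_2E$ and its initial value. As $|B(0+)|\le Ms_1$, this proves (a).

In case (b), the same observation gives $\gamma(B)\le CF$. By (B.5), $\dot A\le-1$ wherever $A\ge C_3E$, and $\dot A\ge1$ wherever $A\le-CF$. Hence $|A|\le CF$ on $I$. Also, $A\le C_3E$ once $\log(r/r_1)\ge F$.

As long as $\gamma(B)\ge C_2E$, the derivative of $2\gamma(B)-A$ is at most $-m-(4-m)=-4$. This quantity is bounded in absolute value by $CF$. So $\gamma(B)\le C_2E$ is reached within an increase of $CF$ in $\log r$, and it persists by (B.6). From then on, (B.5) gives $\dot A\ge1$ wherever $A\le-C_4E$. After a further increase of $CF$ in $\log r$, we therefore have $A\ge-C_4E$. □

It remains to control $N$.

**Lemma 5.** *Let $E\ge1$ and $\rho=(E/N)^{4/3}$. Suppose that either $\rho>r_0$ or $\beta(\rho)+|B(\rho)|\le C_0E$. Then $N\le CE$, where $C$ may also depend on $C_0$.*

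**Proof.** The case $\rho>r_0$ is immediate. Let $\rho\le r_0$, so that $W(\rho)\le CE$.

Let $\mu_o$ be the restriction of $\mu$ to $\{|y|>\rho\}$, and let $\tau$ be its mass. By Lemma 2, $\tau\le CE/\rho$. Let $\sigma$ be the uniform probability measure on $S_\rho$. Write $\nu=\nu_1-\nu_2$, where

$$\nu_1=MP-(\mu-\mu_o)-\tau\sigma,\qquad \nu_2=\mu_o-\tau\sigma .$$

Then $\nu_2$ has mass zero, and $\int y\,d\nu_1=B(\rho)$. Put $\|\nu_2\|^2=\iint G\,d\nu_2\,d\nu_2$. By the definition of $G$,

$$\Big|\int v\,d\nu_2\Big|\le b(v,v)^{1/2}\|\nu_2\|,\qquad v\in V. \tag{B.7}$$

Integrating (B.1) against $\nu_2$ gives

$$\|\nu_2\|^2=\iint G\,d\nu_1\,d\nu_2-\int u\,d\nu_2 .$$

For the first term, (A.3) and Lemmas 1 and 2 show that, for $|x|>\rho$,

$$\Big|\int G(x,y)\,d\nu_1(y)-\int\gamma\,d\nu_1\Big|\le C|B(\rho)|+C\int\min(|y|,|y|^2/\rho)\,d|\nu_1|\le CE .$$

The constant $\int\gamma\,d\nu_1$ integrates to zero against $\nu_2$. The first term is therefore at most $CE\tau$.

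For the second term, Jensen's inequality gives $\int u\,d\mu_o\ge\tau\log(\tau/|\Omega|)$ and $\int u\,d\sigma\le\log(\tau/|S_\rho|)$. Hence $-\int u\,d\nu_2\le\tau\log(|\Omega|/|S_\rho|)$. Altogether,

$$\|\nu_2\|^2\le CE^2\rho^{-1}\{1+\log(1/\rho)\}. \tag{B.8}$$

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near the origin. Put

$$k(y)=\chi(y)|y|^2+1-\chi(y). \tag{B.9}$$

Then $k\in V$ and $c|y|^2\le k(y)\le C|y|^2$. Apply (B.7) to $k$ and to the components of $\chi(y)y$. Since $|y|(1-\chi)\le C|y|^2$, we get

$$\int|y|^2d\mu_o+\Big|\int y\,d\mu_o\Big|\le C(\|\nu_2\|+\tau\rho).$$

The remaining contributions to $N$ are $1$, $|B(\rho)|$, $\int_{|y|\le\rho}|y|^2d\mu$ and $M\int|y|^2dP\le C\beta(\rho)$. Each is at most $CE$. Thus $N\le C(E+\|\nu_2\|)$.

With $z=N/E=\rho^{-3/4}\ge1$, inequality (B.8) now gives

$$z\le C\{1+z^{2/3}(1+\log z)^{1/2}\}.$$

Therefore $z\le C$. □

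**Proof of Theorem 1.** Put $Q=1+Ms_1$, so that $1+\beta\le Q$ everywhere.

*Part (i).* Let $\rho=(Q/N)^{4/3}$. Then $W\le2Q$ on $(0,\rho]$. If $\rho\le r_0$, Lemma 4(a) gives $|B(\rho)|\le CQ$. In either case Lemma 5 applies, and

$$N\le CQ,\qquad W(r)\le CQ\quad(0<r\le\operatorname{diam}\Omega). \tag{B.10}$$

Lemma 2 yields $\mu\{|x|>r\}\le CQ/r$. Dividing by $M$ proves (i).

*Part (ii).* By (B.2), the ball of radius $r_0\lambda$ has $\mu$-mass at least $c\lambda^3e^{u(0)}$. By part (i), a ball of radius $CQ\lambda$ carries at least half of the mass of $\mu$. Using (B.2) again,

$$c\lambda^3e^{u(0)}\le M\le C(Q\lambda)^3e^{u(0)+CQ}.$$

Hence

$$|u(0)+4\log\lambda|\le CQ. \tag{B.11}$$

It follows from the definitions that $|A|+|B|\le CQ$ at $r=r_0\lambda$. Lemma 4(b), (B.10) and the second part of Lemma 3 extend this to

$$|A(r)|+|B(r)|\le CQ\qquad(r_0\lambda\le r\le\operatorname{diam}\Omega). \tag{B.12}$$

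By Lemma 3, $|u(x)+4\log|x||\le CQ$ for $|x|\ge r_0\lambda$. For smaller $|x|$, (B.2) and (B.11) give $|u(x)+4\log\lambda|\le CQ$. Since $\hat f_\lambda=2\lambda e^u$, this proves (ii).

*Part (iii).* Put $Q_2=1+s_2/\lambda\ge Q$ and $r_1=\lambda Q_2^{7/3}$. For $r\ge r_1$,

$$\beta(r)\le Ms_2^{7/4}r^{-3/4}\le1 .$$

Let $\rho=\min(r_0,N^{-4/3})$. By (B.10), $\rho\ge cQ_2^{-4/3}$.

We prove the claim for $|x|\ge\lambda e^{C_*Q_2}$, with $C_*$ to be chosen. We may assume that $\lambda e^{C_*Q_2}\le\operatorname{diam}\Omega$, since otherwise there is no such $x$. For any prescribed constant $C'$, a large enough $C_*$ then ensures

$$r_1e^{C'Q_2}\le\min(\rho,\lambda e^{C_*Q_2}).$$

We use this for two values of $C'$, neither of which depends on $C_*$.

On $[r_1,\rho]$ we have $W\le3$. By (B.12), Lemma 4(b) applies with $E=3$ and $F=CQ_2$, and it gives $|B(\rho)|\le C$. Lemma 5 with $E=1$ then gives $N\le C$.

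Consequently, $W\le C$ on all of $[r_1,\operatorname{diam}\Omega]$. A second application of Lemma 4(b) gives $|A|+|B|\le C$ on $[r_1e^{C'Q_2},r_0]$. Lemma 3 extends this bound up to $\operatorname{diam}\Omega$, and shows that $|u(x)+4\log|x||\le C$ for $|x|\ge\lambda e^{C_*Q_2}$. This proves (iii).

*Part (iv).* Take $r=\operatorname{diam}\Omega$ in (B.12) and use (B.11). This gives $|\int\gamma\,d\mu-4\log(1/\lambda)|\le CQ$. Multiply by $2\lambda$. □

## Appendix C. Proof of Theorem 2

We work in the variable $z=x/\varepsilon$, which leaves the losses unchanged. Write $\lambda=\varepsilon\eta$, and put

$$p(z)=\varepsilon^3\hat f_\lambda(\varepsilon z),\qquad \varphi_\varepsilon(z)=\varepsilon^3f_\varepsilon(\varepsilon z),\qquad v=\log p .$$

From now on, $P$ is the empirical measure of the rescaled sample. Let $V_\varepsilon$ and $b_\varepsilon$ be the space and the form of Section 2 on $\Omega_\varepsilon$. By a change of variables, $v$ satisfies (1) and (2) on $\Omega_\varepsilon$, with $\eta b_\varepsilon$ in place of $\lambda b$.

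The ratio $\varphi_\varepsilon/\varphi$ is constant on $\Omega_\varepsilon$. It lies between $1$ and $1/\int_{|z|\le r_0}\varphi$. Hence, for fixed $n$, the rescaled sample lies in $\{|z|\le S\}$ with probability arbitrarily close to one, uniformly in $\varepsilon$, when $S$ is large. It suffices to prove (i) and (ii) uniformly over such samples.

*Part (i).* Here $O(1)$ denotes a quantity that stays bounded as $\varepsilon\to0$, uniformly over these samples and over $\eta$ in compact subsets of $(0,\infty)$.

Theorem 1(ii) gives $v(z)=-4\log(1+|z|)+O(1)$ on $\Omega_\varepsilon$. Therefore $\int p|v|$ and $\int\varphi_\varepsilon|v|$ are $O(1)$. Since $\varphi$ is bounded above,

$$\mathrm{KL}(\varphi_\varepsilon,p)=O(1),\qquad \mathrm{KL}(p,\varphi_\varepsilon)=\int_{\Omega_\varepsilon}p\,|\log\varphi|+O(1).$$

By Theorem 1(iii), $p$ lies between $c\eta(1+|z|)^{-4}$ and $C\eta(1+|z|)^{-4}$ outside a ball of radius $O(1)$. The last integral therefore lies between $c\eta J(\varepsilon)-O(1)$ and $C\eta J(\varepsilon)+O(1)$. As $J(\varepsilon)\to\infty$, this proves (i).

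*Part (ii).* Suppose the claim fails. Then there are widths $\varepsilon_j\to0$, parameters $\eta_j$ and samples in $\{|z|\le S\}$ whose estimates $p_j$ have bounded loss. Along a subsequence, $\eta_j\to\eta\in[0,\infty]$, and the empirical measures $P_j$ converge to a probability measure $P_\infty$ with at most $n$ atoms. The proof of (i) excludes $0<\eta<\infty$.

Let $\eta=\infty$. By (B.2), $|\log p_j(z)-\log p_j(0)|\le C|z|/\eta_j$. Since $p_j$ has mass one and $\Omega_{\varepsilon_j}$ eventually contains every ball, $p_j\to0$ uniformly on the unit ball. The integrand of $D_{sKL}$ is nonnegative, and it tends to infinity on that ball. This is a contradiction.

Let $\eta=0$. We have $(e^s-1)s\ge|s|/2$ for $|s|\ge1$. Taking $s=\log(p_j/\varphi_{\varepsilon_j})$, the bound on the loss shows that $\log p_j$ is bounded in $L^1$ on every ball. For $\zeta\in C_c^\infty(\mathbb R^3)$ and large $j$, equation (2) gives

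$$\int\zeta\,dP_j-\int\zeta p_j=2\eta_j\int(\log p_j)\,\mathcal L\zeta\longrightarrow0 .$$

Thus $\int_Up_j\to1$ for every neighborhood $U$ of the atoms of $P_\infty$. The log-sum inequality gives

$$\mathrm{KL}(p_j,\varphi_{\varepsilon_j})\ge\Big(\int_Up_j\Big)\log\frac1{\int_U\varphi_{\varepsilon_j}}-\log2 .$$

Since $U$ can have arbitrarily small volume, this is again a contradiction.

*Part (iii).* Constants may now depend on $\varphi$ and $\psi$. It suffices to show that the expected loss tends to zero along any subsequence on which $\varepsilon=\varepsilon_n$ converges to some $\varepsilon_*\in[0,1]$. Write $\eta=\eta_n\le1$.

Let $\Xi$ be the supremum of $|\int g\,dP-\int g\varphi_\varepsilon|$ over $g\in V_\varepsilon$ with $b_\varepsilon(g,g)\le1$. The functional $g\mapsto g(z)-g(0)$ has squared norm $G(\varepsilon z,\varepsilon z)/\varepsilon$, which is at most $C|z|$ by Lemma 1. Since $\Xi$ is the norm of a centered average of $n$ independent such functionals,

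$$\mathbb E\,\Xi^2\le\frac Cn\int|z|\varphi_\varepsilon\le\frac Cn .$$

We first prove convergence in $L^1$. Compare the values of (1) at $v$ and at a deterministic $g\in V_\varepsilon$, using

$$\int v\,dP\le\int v\varphi_\varepsilon+\eta\,b_\varepsilon(v,v)+\frac{\Xi^2}{4\eta}.$$

Taking expectations gives

$$\mathbb E\,\mathrm{KL}(\varphi_\varepsilon,p)\le\int_{\Omega_\varepsilon}\{\varphi_\varepsilon(\log\varphi_\varepsilon-g)-\varphi_\varepsilon+e^g\}+\eta\,b_\varepsilon(g,g)+\frac C{n\eta}. \tag{C.1}$$

With $k$ as in (B.9), put $\ell_\varepsilon(z)=-2\log\{1+\varepsilon^{-2}k(\varepsilon z)\}$. This function is constant near the boundary, so it belongs to $V_\varepsilon$. It satisfies

$$|\ell_\varepsilon(z)+4\log(1+|z|)|\le C,\qquad |D^2\ell_\varepsilon(z)|\le C(1+|z|)^{-2}.$$

Let $\Omega_*$, $\varphi_*$ and $\ell_*$ be the limits of $\Omega_\varepsilon$, $\varphi_\varepsilon$ and $\ell_\varepsilon$, where $\Omega_*=\mathbb R^3$ if $\varepsilon_*=0$. In (C.1), take $g=\ell_\varepsilon+\zeta$ with a fixed $\zeta\in C_c^2(\Omega_*)$. This is admissible for large $n$, and $b_\varepsilon(g,g)$ stays bounded.

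Assumption A makes $\varphi|\log\varphi|$ and $\varphi\log(1+|z|)$ integrable. By dominated convergence, the right side of (C.1) tends to

$$\int_{\Omega_*}\{\varphi_*(\log\varphi_*-\ell_*-\zeta)-\varphi_*+e^{\ell_*+\zeta}\}.$$

Now take $\zeta=\chi_j(\log\varphi_*-\ell_*)$, with smooth compactly supported cutoffs $0\le\chi_j\uparrow1$ on $\Omega_*$. The integrand is nonnegative and tends to zero pointwise. It is dominated by its value at $\zeta=0$, which is integrable. Hence $\mathbb E\,\mathrm{KL}(\varphi_\varepsilon,p)\to0$, and Pinsker's inequality gives

$$\mathbb E\|p-\varphi_\varepsilon\|_{L^1}\to0 . \tag{C.2}$$

Next, test (2) with $v$ itself:

$$\int(p-\varphi_\varepsilon)v\le\Xi\,b_\varepsilon(v,v)^{1/2}-2\eta\,b_\varepsilon(v,v)\le\frac{\Xi^2}{8\eta}.$$

We have $D_{sKL}(p,\varphi_\varepsilon)=\int(p-\varphi_\varepsilon)(v-\log\varphi)$. By Assumption B, for every $R\ge1$,

$$\mathbb E\,D_{sKL}(p,\varphi_\varepsilon)\le\frac C{n\eta}+\psi(R)\,\mathbb E\|p-\varphi_\varepsilon\|_{L^1}+\mathbb E\int_{|z|>R}\psi(|z|)(p+\varphi_\varepsilon). \tag{C.3}$$

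Theorem 1(i) and Markov's inequality give $\mathbb E\int_{|z|>r}(p+\varphi_\varepsilon)\le C/r$ for all $r>0$, uniformly in $n$ and $\varepsilon$. Since $\psi$ is nondecreasing, integrating over its level sets bounds the last term of (C.3) by $C\int_R^\infty\psi(r)r^{-2}dr$.

This integral is finite, by Assumption B and $J_0<\infty$. Let $n\to\infty$ in (C.3), using (C.2), and then let $R\to\infty$. This proves (iii).

The final equivalence in the theorem follows from (ii) and (iii). □
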